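# MINIMAX RATES FOR TESTING VARYING COEFFICIENTS WITH RANKS UNDER UNKNOWN REGULAR OR SINGULAR ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Generalized likelihood ratio tests for coefficient functions of smoothness $s$ in $d$ variables are built around the separation rate $n^{-2s/(4s+d)}$, and the error law affects only a constant. We show that the error law can determine the optimal rate itself. We assume a constant intercept, errors independent of the covariates, and bounded centered regressors whose density is bounded and is bounded below near the origin. For every continuous error law, one rank test of finite-sample level $\alpha$ detects all bounded departures of $L_2$ norm at least $Cn^{-1/4}$, without smoothness. For regular error densities, and for densities with a power-type singularity of order $\beta\in(0,4)\setminus\{2\}$, we find the minimax rate for every $s\ge0$, up to a logarithmic factor. The test attains it without knowing $s$ or the error law. Within these classes the classical rate is optimal exactly when $\beta\ge2+d/(2s)$, where $\beta=4$ for regular densities. For $s=2$, $d=1$ and exponential errors, $n^{-4/9}$ improves to $n^{-5/6}$. The same rates hold for testing whether the coefficients are constant. We also treat arbitrary bounded nuisance functions when the tested regressors are independent of the other covariates.

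**Key words and phrases:** Adaptive test, irregular errors, minimax separation rate, rank test, varying coefficient model, Wilks phenomenon.

## 1. Introduction

How much can a lack-of-fit test gain when the errors are not normal and their distribution is unknown? We study this question for independent observations $(Y_i,U_i,X_i)$, $i=1,\dots,n$, from

$$Y=\mu+A(U)^TX+\varepsilon, \tag{1.1}$$

where $U\in[0,1]^d$, $X\in\mathbb R^p$, and $\varepsilon$ is independent of $(U,X)$ with a continuous distribution function $G$. The constant $\mu$ is absorbed into $G$. The basic problem is

$$H_0:A=A_0\quad\text{versus}\quad H_1:A\ne A_0. \tag{1.2}$$

Fan, Zhang, and Zhang (2001) introduced the generalized likelihood ratio (GLR) test for such problems. Its limiting null distribution is free of nuisance parameters, which is the Wilks phenomenon. For $s=2$ and $d=1$ it reaches the rate $n^{-4/9}$, a case of the Gaussian white noise rate $n^{-2s/(4s+d)}$ (Ingster and Suslina (2003)). Feng, Wang, Zhang, and Zou (2016) replaced the normal likelihood by a Wilcoxon-type one. Their WGLR test keeps the Wilks phenomenon and gains the constant efficiency factor of the Wilcoxon test. They left open the construction of a nearly optimal data-driven version.

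Both tests look for a local shift in the response. A varying coefficient also leaves a second trace. Near $X=0$ the response has nearly the law $G$, while away from the origin that law is blurred by $A(U)^TX$. The blur is present however fast $A$ oscillates, and it is most visible at an endpoint, jump or cusp of the error density. We show that ranks can recover this information, and we determine how it combines with smoothness. Table 1 gives some of the resulting rates. One rank test attains all of them up to a logarithmic factor, and the lower bounds apply even to tests that know $G$ and $s$.

**Table 1.** Exponent $r$ of the minimax $L_2$ separation rate $n^{-r}$ in model (1.1), under Condition (A1) and up to a logarithmic factor.

| Errors | General $s,d$ | $s=2,\ d=1$ | No smoothness |
|---|---|---|---|
| Normal, logistic, $t$, Cauchy | $\max\{\frac{2s}{4s+d},\frac14\}$ | $4/9$ | $1/4$ |
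| Double exponential | $\max\{\frac{2s}{4s+d},\frac{2s+d}{4(s+d)}\}$ | $4/9$ | $1/4$ |
| Uniform with Cauchy contamination | $\frac{4s+d}{4(s+d)}$ | $3/4$ | $1/4$ |
| Uniform, exponential, Pareto | $\frac{2s+d}{2(s+d)}$ | $5/6$ | $1/2$ |

That coefficient variation changes the conditional law of the response is a classical observation; see Breusch and Pagan (1979) and Chesher (1984). Akharif et al. (2020) give locally optimal rank tests for random coefficients under regular densities. The rate $n^{-1/4}$ is familiar when the error variance is known or side information about it is available (Baraud (2002); Guerre and Lavergne (2002)). Horowitz and Spokoiny (2001) adapt to smoothness at the classical rate, and Rohde (2008) gives an adaptive signed-rank test for supremum-norm alternatives.

Singular densities accelerate parametric inference (Ibragimov and Has'minskii (1981)). Compton and Valiant (2025) and Wang and Gao (2026) adapt to them in location estimation. Reiß and Wahl (2019) obtain testing rates for a Poisson boundary of known intensity, and their $L_2$ rate agrees with the third row of Table 1 at $d=1$. To our knowledge, the joint dependence on smoothness and singularity in Theorem 3 is new, as is its attainment by a single distribution-free test.

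## 2. Methodology

### 2.1. The statistic and its null distribution

Subtracting $A_0(U_i)^TX_i$ from $Y_i$, we may take $A_0=0$. Let $R_i$ be the rank of $Y_i$, let $Z_i=(U_i,X_i)$, and put $\ell=\log n$.

For an interval $I$ of ranks and an axis-parallel box $B\subset\mathbb R^{d+p}$, define

$$n_{IB}=\#\{i:R_i\in I,\ Z_i\in B\},\qquad \hat n_{IB}=n^{-1}|I|\,\#\{i:Z_i\in B\}.$$

The first statistic scans these $2\times2$ tables:

$$T_1=\max_{I,B}\frac{|n_{IB}-\hat n_{IB}|}{\min\{\sqrt n,\ (\hat n_{IB}\ell)^{1/2}+\ell\}}. \tag{2.1}$$

Related scans appear in Blum, Kiefer, and Rosenblatt (1961) and Ma and Mao (2019).

For $h\in\{1,1/2,1/4,\dots\}$, divide $[0,1]^d$ into $k=h^{-d}$ cubic cells. Let $K_{ij}=X_i^TX_j$ if $i\ne j$ and $U_i,U_j$ share a cell, and let $K_{ij}=0$ otherwise. With Wilcoxon scores $a_i=R_i/(n+1)-1/2$, put

$$W_h=\sum_{i,j}K_{ij}a_ia_j,\qquad T_2=\max_{h:\,k\le n^2}\frac{\sqrt k\,W_h}{n\ell}. \tag{2.2}$$

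Here $W_h$ is a binned analogue of the leading quadratic term of WGLR, and of the statistic of Wang and Qu (2007).

Let $T=\max(T_1,T_2)$. Let $c_n$ be its $1-\alpha$ quantile when the covariates are held fixed and the ranks form a uniform random permutation. The test rejects when $T>c_n$.

**Theorem 1.** *Under $H_0$, the conditional law of $T$ given the covariates is the same for all continuous $G$. The test has level at most $\alpha$ for every $n$ and every design.*

### 2.2. Power without smoothness

Write $g_t(y)=g(y-t)$. We use the following conditions.

**(A1)** $(U,X)$ has a bounded density supported in $[0,1]^d\times[-1,1]^p$. This density is bounded away from zero on $[0,1]^d\times[-c_0,c_0]^p$ for some $c_0>0$, and $E(X\mid U)=0$.

**(A2)** $G$ has a density $g$, and there is $\beta\in(0,4]\setminus\{2\}$ with the following property. Put $\nu=\min(\beta,2)$. For every small $\delta>0$ there is a set $S_\delta\subset\{g>0\}$ such that, for $|t|\le\delta$,

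$$P(\varepsilon+t\notin S_\delta)\le C\delta^\beta,\qquad \int_{S_\delta}\frac{(g_t-g)^2}{g}\le C\delta^\nu,\qquad \int_{S_\delta}\frac{(g_t+g_{-t}-2g)^2}{g}\le C\delta^\beta .$$

Condition (A2) says that $g$ is no more singular than order $\beta$. To say that a singularity is present, fix a nonzero real even Schwartz function $\psi$ whose Fourier transform is supported in $\{1\le|\xi|\le2\}$. We distinguish three types of errors.

**(R)** *Regular:* (A2) holds with $\beta=4$.

**(E)** *Endpoint singularity:* (A2) holds with $\beta<4$, and the infimum or supremum of the support is a finite point $y_0$ with $P(|\varepsilon-y_0|\le\delta)\asymp\delta^\beta$ as $\delta\to0$.

**(I)** *Interior singularity:* (A2) holds with $\beta<4$ and $S_\delta=\mathbb R$, $g$ is bounded, and for all small $\delta$,

$$\sup_t\big|E\psi\{(\varepsilon+t)/\delta\}\big|\ge c\,\delta^{(\beta+1)/2}. \tag{2.3}$$

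**Remark 1.** The normal, logistic and $t$ laws are of type (R). The uniform, exponential and Pareto laws are of type (E) with $\beta=1$. The gamma law with shape $\beta\in(0,4)\setminus\{2\}$ is also of type (E). The density proportional to $\exp(-|y|^a)$, with $0<a<3/2$ and $a\ne1/2$, is of type (I) with $\beta=1+2a$. Thus the double exponential law has $\beta=3$. A proper mixture of a uniform and a Cauchy law is of type (I) with $\beta=1$. See Appendix D.

For $s>0$, let $\mathcal H(s,L)$ be the Hölder ball of functions $[0,1]^d\to\mathbb R^p$. Their components have derivatives of orders $0,\dots,\lceil s\rceil-1$ bounded by $L$, and the highest derivatives are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. Let $\mathcal H(0,L)$ consist of all measurable functions with components bounded by $L$. Write $\|A\|_q^q=\int|A|^q$, and write $|Q|$ for the volume of a set $Q$.

We say that a test *detects* the alternatives satisfying a condition that involves a constant $C$ if the following holds. For each $\gamma>0$ there are $C$ and $n_0$ such that, for $n\ge n_0$, the power is at least $1-\gamma$ at every such alternative. Constants may depend on $\alpha,\gamma,G,s,L,d,p$ and the design, but not on $n$ or $A$.

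**Theorem 2.** *Suppose (A1) holds. The test detects the alternatives $A\in\mathcal H(0,L)$ in each of the following cases.*

(i) *$G$ is any continuous law and $\|A\|_2\ge Cn^{-1/4}$.*

(ii) *$G$ is of type (E) and $\|A\|_\beta^\beta\ge C\ell/n$.*

(iii) *$G$ is of type (I) and, for some cube $Q\subset[0,1]^d$ and some $\tau>0$,*

$$\tau^\beta\,\frac{|\{u\in Q:|A(u)|\ge\tau\}|^2}{|Q|}\ge C\frac{\ell}{n}.$$

Suppose $|A|\ge\tau$ on a fixed fraction of the domain. In cases (ii) and (iii), $\tau$ of order $(\ell/n)^{1/\beta}$ is then enough. For $\beta<2$ this is, apart from the logarithm, the best rate for testing a single constant coefficient with $G$ known.

### 2.3. Minimax rates

Put $\kappa=d/s$ and $\beta_*=\min(\beta,4-\beta)$. Define

$$r=\begin{cases}\max\Big\{\dfrac2{4+\kappa},\ \dfrac1\beta\Big\}&\text{for type (R), or type (E) with }\beta>2,\\[3mm] \dfrac{2+\kappa}{2(\beta+\kappa)}&\text{for type (E) with }\beta<2,\\[3mm] \max\Big\{\dfrac2{4+\kappa},\ \dfrac14+\dfrac{4-\beta}{4(\beta_*+\kappa)}\Big\}&\text{for type (I).}\end{cases} \tag{2.4}$$

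For $s=0$, take the limit as $\kappa\to\infty$. The following is our main result.

**Theorem 3.** *Suppose (1.1) and (A1) hold and $G$ is of type (R), (E) or (I). Let $s\ge0$ and $L>0$.*

(i) *The test detects all $A\in\mathcal H(s,L)$ with $\|A\|_2\ge C(\ell/n)^r$.*

(ii) *For each $\gamma>0$ there is $c>0$ such that, for large $n$, every test of level $\alpha$ at $(A=0,G)$ has power at most $\alpha+\gamma$ at some $A\in\mathcal H(s,L)$ with $\|A\|_2\ge cn^{-r}$. Such a test may depend on $G$, $s$, $L$ and the design.*

**Remark 2.** In all cases of (2.4), $r\ge2s/(4s+d)$, with equality exactly when $\beta\ge2+d/(2s)$. So finite Fisher information does not make the classical rate optimal, even when $s>d/4$. For double exponential errors that rate is polynomially too slow whenever $s<d/2$. For $s=2$ and $d=1$, the rate $n^{-4/9}$ is optimal exactly when $\beta\ge9/4$.

### 2.4. Nuisance functions

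Now consider

$$Y=\mu(U)+A_1(U)^TX^{(1)}+A_2(U)^TX^{(2)}+\varepsilon,\qquad H_0:A_2=0. \tag{2.5}$$

All three functions are measurable with components bounded by $L$, and are otherwise arbitrary. We use $T_1$ alone, with boxes in $X^{(2)}$ only, and its own permutation quantile.

**Theorem 4.** *Suppose (A1) holds, $X^{(2)}$ is independent of $(U,X^{(1)})$, and $G$ is any continuous law. This test has level at most $\alpha$ for every $n$ and detects $\|A_2\|_2\ge Cn^{-1/4}$. Conversely, for each $\gamma>0$ there is $c>0$ such that, for large $n$, every level-$\alpha$ test of (2.5) has power at most $\alpha+\gamma$ at some alternative with $\|A_2\|_2\ge cn^{-1/4}$, even if $G$ is known.*

### 2.5. Testing whether the coefficients vary

Return to (1.1), and let the null hypothesis be that $A$ is an unknown constant vector. Compute $T(b)$ from the ranks of $Y_i-b^TX_i$, breaking ties by index. Reject when

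$$\min_{b\in\mathbb R^p}T(b)>c_n. \tag{2.6}$$

Requiring rejection at every value of a nuisance parameter is a standard device; see, for example, Ding, Feller, and Miratrix (2016).

**Theorem 5.** *Test (2.6) has level at most $\alpha$ for every $n$, every design and every continuous $G$. Under the conditions of Theorem 3, both parts of that theorem hold for this problem and this test, with $\|A\|_2$ replaced by $\inf_b\|A-b\|_2$.*

### 2.6. Heteroscedastic errors

The independence of $\varepsilon$ and the covariates cannot be dropped.

**Proposition 1.** *Suppose (A1) and (A2) hold and $g$ is symmetric about zero. Consider tests of (1.2) that have level $\alpha$ whenever the conditional law of $Y$ given $(U,X)$ is symmetric about zero. For these tests, Theorem 3(ii) holds with $r$ replaced by $2s/(2\nu s+d)$.*

For $\beta>2$ this is the classical exponent. For $s=0$, no such test is uniformly consistent against small fixed departures.

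## 3. Discussion

For the error laws in Theorem 3, not knowing $G$ or $s$ and restricting attention to ranks together cost at most a logarithmic factor. We have not determined how much of that factor is necessary. The borderline $\beta=2$ is not covered, and for laws outside the three types we prove only Theorem 2(i), Theorem 4 and the statements on level.

The fast rates require an intercept that is constant, or known up to a constant. Theorem 4 treats the opposite case, in which the intercept is unrestricted. The rate for a smooth unknown intercept with singular errors remains open.

For fixed $d$ and $p$, the statistic $T$ is a maximum of polynomially many terms, and a Monte Carlo permutation $p$-value preserves the level. Our results are theoretical, and we have not studied the test numerically.

## References

Akharif, A., Fihri, M., Hallin, M. and Mellouk, A. (2020). Optimal pseudo-Gaussian and rank-based random coefficient detection in multiple regression. *Electron. J. Statist.* **14**, 4207-4243.

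Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* **8**, 577-606.

Blum, J. R., Kiefer, J. and Rosenblatt, M. (1961). Distribution free tests of independence based on the sample distribution function. *Ann. Math. Statist.* **32**, 485-498.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Statist.* **9**, 323-375.

Breusch, T. S. and Pagan, A. R. (1979). A simple test for heteroscedasticity and random coefficient variation. *Econometrica* **47**, 1287-1294.

Chesher, A. (1984). Testing for neglected heterogeneity. *Econometrica* **52**, 865-872.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. Preprint.

Ding, P., Feller, A. and Miratrix, L. (2016). Randomization inference for treatment effect variation. *J. Roy. Statist. Soc. B* **78**, 655-671.

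Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *Ann. Statist.* **29**, 153-193.

Feng, L., Wang, Z., Zhang, C. and Zou, C. (2016). Nonparametric testing in regression models with Wilcoxon-type generalized likelihood ratio. *Statist. Sinica* **26**, 137-155.

Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory* **18**, 1139-1171.

Horowitz, J. L. and Spokoiny, V. G. (2001). An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. *Econometrica* **69**, 599-631.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer, New York.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

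Ma, L. and Mao, J. (2019). Fisher exact scanning for dependency. *J. Amer. Statist. Assoc.* **114**, 245-258.

Reiß, M. and Wahl, M. (2019). Functional estimation and hypothesis testing in nonparametric boundary models. *Bernoulli* **25**, 2597-2619.

Rohde, A. (2008). Adaptive goodness-of-fit tests based on signed ranks. *Ann. Statist.* **36**, 1346-1374.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36**, 646-664.

Wang, L. and Qu, A. (2007). Robust tests in regression models with omnibus alternatives and bounded influence. *J. Amer. Statist. Assoc.* **102**, 347-358.

Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

## Appendix A: Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Under $H_0$, the ranks form a uniform permutation independent of the covariates. The statistic depends only on the ranks and the covariates. □

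For $b\in\mathbb R^p$, an interval $J\subset\mathbb R$ and a box $B$, put

$$P_J=P(Y-b^TX\in J),\quad P_B=P(Z\in B),\quad \Delta=P(Y-b^TX\in J,\ Z\in B)-P_JP_B.$$

Only $b=0$ is needed until the proof of Theorem 5.

**Lemma 1.** *Under (A1), $c_n=O_p(1)$. For each $\gamma>0$ there is $C$ such that, for large $n$ and any $A$, the following holds with probability at least $1-\gamma$: $T_1(b)>c_n$ for every $b$ for which some $J,B$ satisfy*

$$\sqrt n\,|\Delta|\ge C\qquad\text{or}\qquad n\Delta^2\ge C\ell\,(P_JP_B+|\Delta|)>0. \tag{A.1}$$

*Proof.* The sets $\{y-b^Tx\in J,\ z\in B\}$ form a Vapnik–Chervonenkis class. We use the uniform and relative deviation inequalities for such classes (Boucheron, Bousquet, and Lugosi (2005), Sections 3 and 5). They give, with probability at least $1-\gamma/2$ and simultaneously for all sets $F$ in the class,

$$|\#\{i:(Y_i,Z_i)\in F\}-nP(F)|\le C\min\{\sqrt n,\ (nP(F)\ell)^{1/2}+\ell\}.$$

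Let $I$ be the interval of ranks of the residuals that fall in $J$. Applying the inequality to the two margins and to the intersection gives

$$|\hat n_{IB}-nP_JP_B|\le C\min\{\sqrt n,\ (nP_JP_B\ell)^{1/2}+\ell\},$$

$$|n_{IB}-\hat n_{IB}-n\Delta|\le C\min\big[\sqrt n,\ \{n(P_JP_B+|\Delta|)\ell\}^{1/2}+\ell\big]. \tag{A.2}$$

The first bound implies $\hat n_{IB}+\ell\asymp nP_JP_B+\ell$.

Under $H_0$ and with $b=0$, we have $\Delta=0$, and every rank interval arises from some $J$. Hence $T_1=O_p(1)$. Also $EW_h^2\le Cn^2/k$, because $E(X\mid U)=0$ and the ranks are independent of the covariates. There are $O(\ell)$ bandwidths, so $P(T_2>1)=O(1/\ell)$.

Markov's inequality gives $P(c_n>x)\le P_{H_0}(T>x)/\alpha$, so $c_n=O_p(1)$. This holds under every alternative too, since $c_n$ depends only on the covariates. Finally, (A.1) and (A.2) make $T_1(b)$ exceed any prescribed constant once the constant in (A.1) is large. □

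We use the lemma in the following form. Suppose that boxes $B_1,B_2$ have probability at least $q$, that

$$|P(Y\in J\mid B_1)-P(Y\in J\mid B_2)|\ge D,$$

and that these two conditional probabilities and $P_J$ are at most $v$. One of the boxes then has $|\Delta|\ge P_BD/2$ and $P_JP_B+|\Delta|\le2vP_B$. So (A.1) follows from

$$\sqrt n\,qD\ge C\qquad\text{or}\qquad nqD^2/v\ge C\ell. \tag{A.3}$$

**Proof of Theorem 2.** For a cube $Q$ and a constant $\eta\in(0,c_0)$, take

$$B_1=Q\times[-\eta,\eta]^p,\qquad B_2=Q\times[-1,1]^p.$$

By (A1), every function $\omega\ge0$ satisfies

$$\begin{aligned}E\{\omega(A^TX)\mid B_1\}&\le\frac C{|Q|}\int_Q\ \sup_{|t|\le\sqrt p\,\eta|A(u)|}\omega(t)\,du,\\ E\{\omega(A^TX)\mid B_2\}&\ge\frac c{|Q|}\int_Q\int_{[-c_0,c_0]^p}\omega\{A(u)^Tx\}\,dx\,du,\end{aligned} \tag{A.4}$$

with constants that do not depend on $\eta$. Once $\eta$ is fixed, $q\asymp|Q|$. In (i) and (ii) we take $Q=[0,1]^d$.

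(i) Let $\phi(y)=\exp\{-y^2/(2\sigma^2)\}$ and $m(t)=E\phi(\varepsilon+t)$. As $\sigma\to\infty$, the function $z\mapsto m(\sigma z)$ converges uniformly to $e^{-z^2/2}$, together with its first two derivatives. Fix $\sigma$ so large that $|A^TX|\le\sigma/4$, that $m$ has a maximizer $t_0$ with $|t_0|\le\sigma/4$, and that $-C\le m''\le-c$ on $[-\sigma/2,\sigma/2]$.

Then $\omega(t)=m(t_0)-m(t_0+t)\asymp t^2$ on the range of $A^TX$. By (A.4) with $\eta$ small, the conditional means of $\phi(Y+t_0)$ on $B_1$ and $B_2$ differ by at least $c\|A\|_2^2$. The function $\phi$ is a probability mixture of indicators of intervals. Hence some $J$ has $D\ge c\|A\|_2^2$, and the first criterion in (A.3) applies.

(ii) By reflection, suppose $y_0$ is the left endpoint, and take $J=(-\infty,y_0)$. Then $P(Y\in J\mid Z)=\omega(A^TX)$, where

$$\omega(t)=G(y_0-t)\asymp\max(-t,0)^\beta$$

on bounded sets. By (A.4) with $\eta$ small, we may take $D=c\|A\|_\beta^\beta$ and $v=C\|A\|_\beta^\beta$. The second criterion in (A.3) applies.

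(iii) Let

$$\Lambda=\sup_{\tau>0}\ \tau^{\beta/2}\,|\{u\in Q:|A(u)|\ge\tau\}|/|Q|,$$

so that the hypothesis gives $n|Q|\Lambda^2\ge C\ell$. Choose $\tau\le\sqrt pL$ that attains at least half of this supremum. Put $\delta=\tau/C_1$, where $C_1$ is a large constant, in particular large enough for (2.3) to apply.

Let $m(t)=E\psi\{(\varepsilon+t)/\delta\}$. This function vanishes at infinity. After changing the sign of $\psi$ if necessary, $M=\sup|m|=m(t_0)$ for some $t_0$. Put $\omega(t)=M-m(t_0+t)\ge0$.

The spectrum of $m(\delta\,\cdot)$ lies in $\{1\le|\xi|\le2\}$. Convolve it with fixed Schwartz functions whose Fourier transforms equal $-\xi^2$ and $1/(i\xi)$ on that set. This shows that $|m''|\le CM/\delta^2$, and that $m$ has an antiderivative bounded by $C\delta M$. Since $m'(t_0)=0$, the first bound gives $\omega(t)\le CM\min(1,t^2/\delta^2)$. By (A.4), and because $\beta<4$,

$$E\{\omega(A^TX)\mid B_1\}\le CM\int_0^1 2w\,\Lambda\,(w\delta/\eta)^{-\beta/2}\,dw\le CM\Lambda(\eta/\delta)^{\beta/2}.$$

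Let $\chi$ be a smooth probability density supported in $(-c_0,c_0)^p$. Integration by parts in the direction of a vector $a\ne0$ gives

$$\Big|\int\chi(x)\,m(t_0+a^Tx)\,dx\Big|\le C\delta M/|a|.$$

For $|a|\ge\tau$ and $C_1$ large, this is at most $M/2$, and so $\int\chi(x)\omega(a^Tx)\,dx\ge M/2$. Hence

$$E\{\omega(A^TX)\mid B_2\}\ge cM\Lambda(C_1\delta)^{-\beta/2}.$$

Now fix $\eta$ small. By (2.3), the conditional means of $\psi\{(Y+t_0)/\delta\}$ on the two boxes differ by at least $cM\Lambda\delta^{-\beta/2}\ge c\Lambda\delta^{1/2}$.

On each $[j,j+1)$, write $\psi(z)=\psi(j)+\int_j^{j+1}\psi'(w)1\{w\le z\}\,dw$. This represents $\psi\{(\cdot+t_0)/\delta\}$ as a signed mixture of indicators of intervals of length at most $\delta$. The mixing measure has total variation $\sum_j|\psi(j)|+\int|\psi'|<\infty$. One of these intervals therefore has $D\ge c\Lambda\delta^{1/2}$. As $g$ is bounded, we may take $v=C\delta$. Then $nqD^2/v\ge cn|Q|\Lambda^2$, and (A.3) applies. □

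## Appendix B: Proof of Theorem 3

Splitting the integral over $S_\delta$ and its complement, we obtain from (A2)

$$\int(\sqrt{g_t}-\sqrt g)^2\le C\delta^\nu,\qquad|t|\le\delta. \tag{B.1}$$

If $\beta>2$, it follows that $\sqrt g$ has a square-integrable derivative, so $g$ is bounded.

**Lemma 2.** *Let $s>0$ and $\eta\in(0,1)$. There is $c>0$ with the following property. Suppose $A\in\mathcal H(s,L)$, $Q$ is a cube of side $H\le c\delta^{1/s}$, and $M_Q=\sup_Q|A|\ge\delta$. Then $|A(u)-A(u')|\le\eta M_Q$ whenever $u,u'\in Q$ and $|u-u'|_\infty\le cH$. In particular, $|A|\ge\|A\|_\infty/2$ on some cube of volume at least $c'\|A\|_\infty^\kappa$.*

*Proof.* On $Q$, the function $A$ is within $CH^s\le\eta\delta/4$ of a Taylor polynomial. That polynomial has fixed degree and is bounded by $2M_Q$. By equivalence of norms, its Lipschitz constant on $Q$ is at most $CM_Q/H$. This gives the first assertion. For the second, take $\eta=1/2$, $\delta=\|A\|_\infty$, and a cube containing a maximizer of $|A|$. □

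**Lemma 3.** *Suppose (A1) holds, $s>0$ and $g$ is bounded. The test detects all $A\in\mathcal H(s,L)$ such that, for some $\delta>0$,*

$$\int_{|A|\ge\delta}|A|^2\ge C\delta^{-\kappa/2}\ell/n. \tag{B.2}$$

*Proof.* The density $g_2$ of the difference of two independent errors is continuous, and $g_2(0)=\int g^2>0$. Choose $c_2>0$ such that $g_2\ge g_2(0)/2$ on $[-2\sqrt p\,c_2,2\sqrt p\,c_2]$. If $\|A\|_\infty>c_2$, Lemma 2 bounds $\|A\|_2$ away from zero and Theorem 2(i) applies. So assume $\|A\|_\infty\le c_2$.

Let $F$ be the distribution function of $Y$, and put $V_i=F(Y_i)-1/2$. The function $t\mapsto EF(\varepsilon+t)$ has derivative $Eg_2\{t-A(U)^TX\}$. This lies between two positive constants for $|t|\le\sqrt p\,c_2$. Since $E(X\mid U)=0$, the function $w(u)=E(X_1V_1\mid U_1=u)$ satisfies

$$A(u)^Tw(u)\ge c|A(u)|^2,\qquad|w(u)|\le C|A(u)|.$$

Apply Lemma 2 with $\eta$ small to a dyadic partition of side $H\asymp\delta^{1/s}$. Let $h$ be a sufficiently small fixed dyadic fraction of $H$. Then $k\asymp\delta^{-\kappa}$, and (B.2) forces $k\le n^2$ for large $n$.

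Consider a cube $Q$ of the partition with $M_Q\ge\delta$. Let $a_Q$ be the value of $A$ at a maximizer of $|A|$ on the closure of $Q$. On a cell $Q'\subset Q$ of side $h$ whose closure contains that point, $|A-a_Q|\le\eta M_Q$. Hence $a_Q^Tw\ge cM_Q^2$ on $Q'$. Summing over all cells of side $h$, we get

$$\vartheta:=k\sum_{Q'}\big|E[w(U)1\{U\in Q'\}]\big|^2\ge\frac ck\sum_{Q:M_Q\ge\delta}M_Q^2\ge c\int_{|A|\ge\delta}|A|^2.$$

Let $K=(K_{ij})$ and $V=(V_i)$. The $U$-statistic $V^TKV$ has mean $n(n-1)\vartheta/k$. We have

$$EK_{12}^2\le C/k,\qquad E\{E(K_{12}V_2\mid Z_1)\}^2\le C\vartheta/k^2.$$

Therefore $\operatorname{var}(V^TKV)$, $E|KV|^2$ and $E\sum_{i,j}K_{ij}^2$ are all at most $C(n^2/k+n^3\vartheta/k^2)$.

The Dvoretzky–Kiefer–Wolfowitz inequality gives $\max_i|a_i-V_i|=O_p(n^{-1/2})$. Thus the score vector $a=(a_i)$ satisfies

$$|a-V|=O_p(1). \tag{B.3}$$

Also $|a^TKa-V^TKV|\le2|KV||a-V|+\|K\|_F|a-V|^2$. With $y=n\vartheta/\sqrt k$, it follows that

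$$\sqrt k\,W_h/n=(1-1/n)\,y+O_p(1+\sqrt y),$$

uniformly in $A$. By (B.2), $y/\ell$ is as large as we wish when $C$ is large. Since $c_n=O_p(1)$, the test rejects with the required probability. □

**Proof of Theorem 3(i).** Put $N=n/\ell$. Suppose that $A$ meets none of the applicable criteria of Theorem 2 and, when $s>0$ and $\beta>2$, that it does not meet (B.2). It suffices to show that $\|A\|_2\le CN^{-r}$.

For $s=0$ this follows from parts (i) and (ii) of Theorem 2. Indeed, $\|A\|_2\le\|A\|_\beta$ for $\beta>2$, and $\|A\|_2^2\le C\|A\|_\beta^\beta$ for $\beta<2$.

Let $s>0$. For type (I), the failure of Theorem 2(iii) with $Q=[0,1]^d$ gives $|\{|A|\ge\tau\}|\le CN^{-1/2}\tau^{-\beta/2}$ for all $\tau$. Integrating, we obtain

$$\int_{|A|\le\delta}|A|^2\le CN^{-1/2}\delta^{2-\beta/2}\qquad\text{for all }\delta>0. \tag{B.4}$$

*Case $\beta>2$.* The failure of (B.2) gives $\|A\|_2^2\le\delta^2+C\delta^{-\kappa/2}/N$. Taking $\delta=N^{-2/(4+\kappa)}$ yields $\|A\|_2\le CN^{-2/(4+\kappa)}$. For types (R) and (E), parts (i) and (ii) of Theorem 2 also give $\|A\|_2\le CN^{-1/\beta}$. For type (I), we have

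$$\|A\|_2^2\le CN^{-1/2}\delta^{2-\beta/2}+C\delta^{-\kappa/2}/N.$$

The two terms have the same order at $\delta=N^{-1/(4-\beta+\kappa)}$. This gives the second exponent in the last line of (2.4).

*Case $\beta<2$.* Apply Theorem 2(ii) or (iii) with the cube given by the last assertion of Lemma 2. We obtain $\|A\|_\infty^{\beta+\kappa}\le C/N$. For type (I), take $\delta=\|A\|_\infty$ in (B.4). This gives the second exponent in the last line of (2.4), which is the larger one when $\beta<2$. For type (E),

$$\|A\|_2^2\le\|A\|_\infty^{2-\beta}\|A\|_\beta^\beta\le CN^{-(2+\kappa)/(\beta+\kappa)}.\qquad\square$$

**Proof of Theorem 3(ii).** We use Ingster's method of random bumps. Fix a nonzero smooth function $\varphi$ with values in $[0,1]$ and support in $(0,1/2)^d$. Divide $[0,1]^d$ into $k=h^{-d}$ cubes $Q_j$ with lower corners $u_j$. With $e_1$ the first coordinate vector, put

$$A_\theta(u)=\delta\sum_{j=1}^k\theta_j\,\varphi\{(u-u_j)/h\}\,e_1,\qquad\theta_j\in\{-1,0,1\}. \tag{B.5}$$

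For $s>0$, choose $k\asymp\delta^{-\kappa}$ so that every $A_\theta$ lies in $\mathcal H(s,L)$. For $s=0$, any $k$ is allowed. On $Q_j$, write $A_\theta(U)^TX=\theta_j\,t(Z)$, where $|t(Z)|\le\delta$.

First consider type (E) with $\beta<2$. Take $\theta_1=1$ and all other $\theta_j=0$. By (B.1), the squared Hellinger distance between the samples is at most $Cn\delta^\beta/k$, while $\|A_\theta\|_2^2\asymp\delta^2/k$. For $s>0$, take $\delta=cn^{-1/(\beta+\kappa)}$. For $s=0$, fix a small $\delta$ and take $k\asymp n/c$. The distance is small when $c$ is small, and $\|A_\theta\|_2\asymp n^{-r}$.

In the other cases, let the $\theta_j$ be independent with $P(\theta_j=1)=P(\theta_j=-1)=\pi/2$. If $k\pi\to\infty$, then $\|A_\theta\|_2^2\ge c\pi\delta^2$ with prior probability tending to one. Define

$$\mathcal L_\theta=\prod_{i=1}^n\frac{g\{Y_i-A_\theta(U_i)^TX_i\}}{g(Y_i)}1\{Y_i\in S_\delta\},$$

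and let $\mathcal L$ be its prior mean. Put $e_\delta=\sup_{|t|\le\delta}P(\varepsilon+t\notin S_\delta)$. Then $E_0\mathcal L\ge1-ne_\delta$, and the prior mean power of a level-$\alpha$ test is at most

$$\alpha+\{E_0(\mathcal L-1)^2\}^{1/2}+ne_\delta. \tag{B.6}$$

Let $v_t=(g_t-g)/\sqrt g$, regarded as an element of $L_2(S_\delta)$. Expanding the inner product shows that

$$\int_{S_\delta}g_tg_{t'}/g\le1+e_\delta+\langle v_t,v_{t'}\rangle.$$

Hence, for an independent copy $\theta'$ of $\theta$,

$$E_0\mathcal L_\theta\mathcal L_{\theta'}\le\exp\Big(ne_\delta+\sum_j\zeta_j\Big),\qquad\zeta_j=nE_Z\big[\langle v_{\theta_jt(Z)},v_{\theta'_jt(Z)}\rangle1\{U\in Q_j\}\big].$$

The $\zeta_j$ are independent. Each vanishes unless $\theta_j\theta_j'\ne0$, and $|\zeta_j|\le Cn\delta^\nu/k$ by (A2). The prior mean of $v_{\theta_jt}$ is $\pi(v_t+v_{-t})/2$, so the last bound in (A2) gives $E\zeta_j\le C\pi^2n\delta^\beta/k$. Suppose $n\delta^\nu/k$ is small. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get

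$$E_0\mathcal L^2\le\exp\Big\{ne_\delta+C\pi^2\Big(n\delta^\beta+\frac{n^2\delta^{2\nu}}k\Big)\Big\}. \tag{B.7}$$

By (B.6), it remains to make $n\delta^\nu/k$ and the exponent in (B.7) small. For $s=0$ we take $k=n^{2d}$.

*Dense alternatives.* Consider type (R), type (E) with $\beta>2$, or type (I) with $\beta\ge2+\kappa/2$. Then $\nu=2$ and $r=\max\{1/\beta,2/(4+\kappa)\}$. Take $\pi=1$ and $\delta=cn^{-r}$. Both $n\delta^\beta$ and $n^2\delta^4/k$ are small when $c$ is small. So are $n\delta^2/k$ and $ne_\delta\le Cn\delta^\beta$. The separation is of order $\delta$.

*Sparse alternatives.* Consider type (I) with $\beta<2+\kappa/2$. Here $e_\delta=0$ and $\beta_*=2\nu-\beta\le\nu$. For $s>0$, take

$$\delta=cn^{-1/(\beta_*+\kappa)},\qquad\pi=c\,(n\delta^\beta)^{-1/2}.$$

Since $\beta<\beta_*+\kappa$, we have $\pi\to0$. Since $\beta\ge\beta_*$, we have $k\pi\to\infty$. Moreover,

$$\pi^2n\delta^\beta=c^2,\qquad\frac{\pi^2n^2\delta^{2\nu}}k+\frac{n\delta^\nu}k\le Cn\delta^{\beta_*+\kappa}=Cc^{\beta_*+\kappa}.$$

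The squared separation is of order $\pi\delta^2\asymp n^{-1/2}\delta^{2-\beta/2}\asymp n^{-2r}$. For $s=0$, fix a small $\delta$ and use the same formula for $\pi$. The required quantities are again small, and the separation is of order $n^{-1/4}$. □

## Appendix C: Proofs of the other results

**Proof of Theorem 4.** Under the null hypothesis, $Y$ has a continuous law and is independent of $X^{(2)}$. This gives the level. Lemma 1 holds with $X^{(2)}$ in place of $Z$, by the same proof.

Take $\phi$ and $m$ as in the proof of Theorem 2(i), with $\sigma$ large enough to cover the range of the whole regression function. Put $\rho=\|A_2\|_2$. By independence,

$$w(x):=E\{\phi(Y)\mid X^{(2)}=x\}=Em\{\mu(U)+A_1(U)^TX^{(1)}+A_2(U)^Tx\}.$$

The Hessian of $w$ has norm at most $C\rho^2$, and one of its diagonal entries is everywhere at most $-c\rho^2$. So the oscillation $\Omega$ of $w$ on $\{|x|_\infty\le c_0\}$ is at least $c\rho^2$. By Taylor's formula, the gradient on this set is at most $C(\Omega+\rho^2)\le C\Omega$.

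There are thus two boxes of fixed size, around a maximizer and a minimizer, on which the values of $w$ differ by at least $\Omega/2$. Since $\phi$ is a mixture of indicators of intervals, some interval has $D\ge c\rho^2$. Now apply (A.3).

For the converse, set $A_1=0$ and divide $[0,1]^d$ into $n^{3d}$ cells. Let $\mu$ be constant on each cell, with independent values from the density $f\propto(1-y^2/L^2)_+^4$. Treating a rough mean as extra noise is an idea used by Wang et al. (2008). Under the alternative, let $A_2=\pm\delta e_1$ on each cell, with independent fair signs.

With probability tending to one, the $U_i$ lie in distinct cells. Given such covariates, the variables $Y_i-\varepsilon_i$ are independent. Their density is $f$ under the null mixture, and $(f_t+f_{-t})/2$ for some $|t|\le\delta$ under the alternative mixture. The density $f$ satisfies (A2) with $\beta=4$ (Appendix D). Hence the squared Hellinger distance between the two samples is at most $Cn\delta^4$. Adding the independent errors cannot increase it. Take $\delta=cn^{-1/4}$. □

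**Proof of Theorem 5.** Under the null hypothesis, rejection requires $T(b)>c_n$ at the true $b$. This gives the level.

Each function in (B.5) vanishes on at least half of the cube. The Cauchy–Schwarz inequality then gives $\inf_b\|A_\theta-b\|_2^2\ge\|A_\theta\|_2^2/2$, so the lower bound carries over.

For the upper bound, first let $|b|>C_2$, where $C_2$ is a large constant. There are two boxes of fixed size inside $[0,1]^d\times[-c_0,c_0]^p$ on which $b^Tx\ge c_0|b|/2$ and $b^Tx\le-c_0|b|/2$, respectively. With $J=(-\infty,0]$ they give $D\ge1/2$, so (A.1) holds for large $n$. For $|b|\le C_2$, we have $A-b\in\mathcal H(s,L+C_2)$.

Let $\mathcal B$ be the nonrandom set of those $b$ for which no $J,B$ satisfy (A.1). Lemma 1 gives rejection simultaneously for all $b\notin\mathcal B$. If $\mathcal B$ is empty we are done, so fix $b_*\in\mathcal B$.

Each criterion of Theorem 2 was shown to imply (A.1), so $A-b_*$ meets none of them. Since $\|A-b_*\|_2\ge C(\ell/n)^r$, the proof of Theorem 3(i) shows that $s>0$, that $\beta>2$, and that $A-b_*$ satisfies (B.2). Moreover, every $b\in\mathcal B$ has $\|A-b\|_2\le Cn^{-1/4}$. By Lemma 2, for large $n$ the set $\mathcal B$ lies in the convex set $\mathcal C=\{b:\|A-b\|_\infty\le c_2\}$.

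Let $F_b$ be the distribution function of $Y-b^TX$, and put $\Psi(b)=\operatorname{cov}\{X,F_b(Y-b^TX)\}$. Each coordinate of $\Psi(b)$ is an integral of quantities $\Delta$ against a measure of total mass $2$. Thus $|\Psi(b)|\le Cn^{-1/2}$ on $\mathcal B$.

Let $G_2$ be the distribution function of $g_2$, let $t_b=\{A(U)-b\}^TX$, and let primes denote an independent copy. By symmetry,

$$\Psi(b)=\tfrac12E\big[(X-X')\{G_2(t_b-t_b')-\tfrac12\}\big].$$

Its derivative is $-\frac12E\{(X-X')(X-X')^Tg_2(t_b-t'_b)\}$, which is uniformly negative definite on $\mathcal C$. Hence $\mathcal B$ has diameter $O(n^{-1/2})$.

As $b$ ranges over $\mathcal B$, each residual moves by $O(n^{-1/2})$ from its value at $b_*$. Since $g$ is bounded, the Dvoretzky–Kiefer–Wolfowitz inequality shows that each rank moves by $O_p(\sqrt n)$, uniformly in $i$ and $b$. So (B.3) holds uniformly over $b\in\mathcal B$, with $V$ computed at $b_*$. The proof of Lemma 3 uses the scores only through (B.3). It therefore gives $\min_{b\in\mathcal B}T_2(b)>c_n$ with the required probability. □

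**Proof of Proposition 1.** Use (B.5) with $\pi=1$. As the null law, give $Y$ the symmetric conditional density $(g_{t(Z)}+g_{-t(Z)})/2$. On $Q_j$, the likelihood ratio of one observation is $1+\theta_jz$, where

$$z=\frac{g_{t(Z)}(Y)-g_{-t(Z)}(Y)}{g_{t(Z)}(Y)+g_{-t(Z)}(Y)}.$$

Under this null law $E(z\mid Z)=0$. By (B.1), $\lambda_j=E[z^21\{U\in Q_j\}]\le C\delta^\nu/k$. The second moment of the mixed likelihood ratio is therefore

$$E\Big(1+\sum_j\theta_j\theta_j'\lambda_j\Big)^n\le\prod_j\cosh(n\lambda_j)\le\exp(Cn^2\delta^{2\nu}/k).$$

For $s>0$, take $\delta=cn^{-2/(2\nu+\kappa)}$. For $s=0$, fix a small $\delta$ and take $k=n^{3d}$. □

## Appendix D: The examples

For the normal, logistic and $t$ densities, $\int\sup_{|t|\le1}g^{(j)}(y-t)^2/g(y)\,dy$ is finite for $j=1,2$. Taylor's formula gives (A2) with $\beta=4$ and $S_\delta=\mathbb R$.

For the endpoint examples, let $S_\delta$ be the part of the support at distance more than $2\delta$ from its endpoints. Suppose the density is $z^{b-1}$ times a smooth positive function at distance $z$ from an endpoint. The excluded mass is then $O(\delta^b)$. Up to constants, the two integrals in (A2) are at most

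$$\delta^2\Big(1+\int_{2\delta}^1z^{b-3}dz\Big)\qquad\text{and}\qquad\delta^4\Big(1+\int_{2\delta}^1z^{b-5}dz\Big).$$

This gives type (E) with $\beta=b$ for $b\in(0,4)\setminus\{2\}$. With $b=5$, it gives (A2) with $\beta=4$ for the density $f$ in the proof of Theorem 4.

Next let $g\propto\exp(-|y|^a)$. On $|y|\le2\delta$, the first and second differences are $O(\delta^{\min(a,1)})$ and $O(\delta^a)$. On $2\delta<|y|\le1$, they are $O(\delta|y|^{a-1})$ and $O(\delta^2|y|^{a-2})$. The tails contribute $O(\delta^2)$ and $O(\delta^4)$ to the two integrals. So (A2) holds with $\beta=1+2a$ and $S_\delta=\mathbb R$. Since $\int\psi=0$, dominated convergence gives

$$\delta^{-1-a}E\psi(\varepsilon/\delta+w)\to-g(0)\int\psi(z+w)|z|^a\,dz.$$

Away from the origin, the Fourier transform of $|z|^a$ is a nonzero multiple of $|\xi|^{-1-a}$. The limit is therefore nonzero for some $w$, which proves (2.3).

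For the uniform–Cauchy mixture, both integrals in (A2) are $O(\delta)$ with $S_\delta=\mathbb R$. At a jump point $y_0$, the quantity $\delta^{-1}E\psi\{(\varepsilon-y_0)/\delta+w\}$ converges to the size of the jump times $\int_w^\infty\psi$. This is nonzero for some $w$, so (2.3) holds with $\beta=1$. □
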